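# Lower Bounds for Non-Interactive Algebraic Certificates of Blackbox Matrices in Characteristic Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate lets a verifier check the result of a linear algebra computation without redoing it. For an $n\times n$ blackbox matrix over an abstract field, Dumas and Kaltofen certify the rank interactively, with two matrix-times-vector products and $n^{1+o(1)}$ further operations. They remove the interaction by a cryptographic heuristic, and leave open whether it can be removed unconditionally.

We prove that it cannot, for algebraic verifiers over $\mathbb C$ that see the matrix only through the blackbox and whose random choices are field elements from an arbitrarily large sample set. Suppose that such a verifier makes $q$ adaptive products with the matrix or its transpose. Then a non-interactive certificate for non-singularity, the rank or the determinant has at least $(n/(8q))^{4/3}-1$ field elements. One for the minimal or characteristic polynomial has at least $n^{3/2}/(6q)-n$. Nothing is assumed about the verifier's running time or the degrees of the polynomials it computes.

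Second, in the same model and for $q=n^{o(1)}$, we show that $n^{4/3-o(1)}$ elements are needed merely to bound the rank from above. As many are needed to prove $\det A=1$ in response to a public random challenge.

The bounds apply to any such program that is valid over all fields. They do not cover a fixed positive characteristic, verifiers that use many random bits, or sparse matrices whose entries the verifier can read.

## 1 Introduction

Suppose that a server has spent months on the rank of a large matrix. A short dialogue may convince the client who paid for the computation. A reader who finds the result years later cannot question the server, and needs a certificate that was written once and can be checked by anyone.

Freivalds's test for matrix products [7] is of this kind, and so are the certificates for dense matrices of Kaltofen, Nehring and Saunders [9]. For a *blackbox* matrix $A$, accessible only through products with vectors, the fastest certificates are interactive. In that of Dumas and Kaltofen [3], the prover shows that $A$ is non-singular by solving $Aw=b$ for a random challenge $b$. A second challenge gives an upper bound for the rank. If one product costs $\Omega$ operations, the rank is verified in $2\Omega+n^{1+o(1)}$ operations. Dumas, Kaltofen, Thomé and Villard [5] later obtained linear verification for the minimal polynomial and the determinant.

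The Fiat–Shamir heuristic [6] replaces the challenges by hash values, at the price of cryptographic assumptions. Removing these assumptions is posed in [3] as a fundamental open problem. The best unconditional blackbox result that we know is the checkpoint certificate of Dumas, Kaltofen and Thomé [4, §3]; see also [2, §3.5]. It verifies a Krylov sequence with $O(q)$ products and $O(n^2/q)$ field elements, which gives a cost of $n^{1.5+o(1)}$ for sparse determinants.

The usual lower bound argument for Merlin–Arthur proofs [10] says nothing about this gap. It repeats the verifier until the error is exponentially small in the proof length $h$. Since $n$ products reveal the whole matrix, this can only bound $hq$ from below by about $n$. Any certificate that contains one vector already meets that bound.

In the following we answer the question negatively in the algebraic blackbox model. The verifier computes in $\mathbb C$, tests for zero, and draws random elements from an arbitrarily large finite set. He makes at most $q$ products, and all his other computation is free. We obtain the following bounds on the number $h$ of field elements in a non-interactive certificate.

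| Statement | Special case of | Lower bound |
|---|---|---|
| $A$ is non-singular | rank | $h+1\ge (n/(8q))^{4/3}$ |
| $\det A=1$ | determinant | $h+1\ge (n/(8q))^{4/3}$ |
| $A$ is nilpotent | minimal or characteristic polynomial | $h+n\ge n^{3/2}/(6q)$ |
| $\operatorname{rank}A\le n/2$ | rank | $h\ge\lfloor n^{2/3}/(18q)\rfloor^2$, if $q\le\sqrt n/4$ |

Thus, in this model, neither half of the rank certificate of [3] can be made non-interactive at essentially the same cost. We do not know the optimal exponents.

In Section 2 we define the model. We find a variety of small codimension on which one certificate passes all the equality tests, and we combine those tests into one identity $F(A,t)=0$ in a single random element $t$.

In Section 3 we show that this variety contains many lines and planes. For equations of low degree, that would follow from a classical count of equations and unknowns. Here $F$ may have any degree, and two further steps are needed. First, the early Taylor coefficients of $F$ in $t$ have low degree on a large affine space of matrices. Second, these early coefficients suffice to keep a line inside the variety, even when the equations vanish there with high multiplicity.

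Finally, in Section 4 we derive the bounds by showing that the matrices satisfying each statement contain too few lines or planes. For the first three statements this rests on a theorem of Charbonnel and Moreau [1]. We also show that an essentially optimal public-coin protocol for the determinant needs three messages in our model.

## 2 Notions of certificate

Throughout, $N=n^2$, and topological terms refer to the Zariski topology.

### 2.1 Algebraic verifiers with a blackbox

The prover, Peggy, sends one vector $\pi\in\mathbb C^h$. The verifier, Victor, then draws $s\in S^\ell$ uniformly, where $S\subset\mathbb C$ is finite and $\ell$ is arbitrary.

A *verifier with parameters $(h,q)$*, where $q\ge1$, is a finite computation tree with inputs $\pi$ and $s$. Each inner node does one of the following:

- it performs an arithmetic operation on inputs, complex constants or earlier values;
- it branches according to whether a value is zero;
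- it *calls* the blackbox, obtaining $Av$ or $A^Tv$ for a vector $v$ of earlier values.

Each leaf accepts or rejects, and a division by zero rejects. Every path has at most $q$ calls. The size of the tree is unrestricted.

The verifier *certifies* a statement about $A\in\mathbb C^{n\times n}$ if there are arbitrarily large finite sets $S$ for which the following hold.

1. *Completeness.* If the statement is true, some $\pi$ is accepted with probability at least $2/3$.
2. *Soundness.* If it is false, every $\pi$ is accepted with probability at most $1/3$.

A verifier for the rank, the determinant or a polynomial invariant certifies the corresponding statement in the table, after a check on the certified result. An essentially optimal blackbox certificate has $q=n^{o(1)}$ and $h=n^{1+o(1)}$.

### 2.2 Generic acceptance

We may assume that there are no divisions: store each value as a numerator and a denominator, and clear denominators before each call. The values along a path are then polynomials in $(A,\pi,s)$.

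For a given path, let $f_1,\dots,f_m$ be the polynomials that it finds to be zero. Let $g$ be the product of those that it finds to be non-zero. For each pair $(A,\pi)$, exactly one path satisfies

$$f_1(A,\pi,\cdot)=\dots=f_m(A,\pi,\cdot)=0,\qquad g(A,\pi,\cdot)\ne0 \tag{1}$$

as polynomials in $s$. We call the matrix $A$ *accepted* if (1) holds for some $\pi$ and some accepting path.

**Lemma 1.** *A verifier certifies a statement if and only if the accepted matrices are exactly those that satisfy the statement.*

*Proof.* Let $\delta$ bound the degree in $s$ of all the $f_i$ and $g$, over all paths. Victor follows the path given by (1) whenever $g(A,\pi,s)\ne0$. By the Schwartz–Zippel lemma [11], this has probability at least $1-\delta/|S|$. The claim follows by taking $|S|>3\delta$. ∎

**Remark 1.** A program with integer constants that is valid over every field is valid over $\mathbb C$. So is one that is valid over all sufficiently large finite fields. Indeed, the condition of Lemma 1 is then a first-order sentence that holds in every $\overline{\mathbb F}_p$, and hence in $\mathbb C$.

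**Remark 2.** If Victor also uses $b$ random bits, he can instead run all $2^b$ cases and take the majority. Our bounds then hold with $2^bq$ in place of $q$, so they remain superlinear for $b=o(\log n)$ and $q=n^{o(1)}$.

### 2.3 One test in one variable

By a *straight-line program* we mean a program without branches or divisions that starts from constants and one variable $t$, and may call the blackbox.

**Lemma 2.** *Consider a verifier with parameters $(h,q)$. Suppose that the accepted matrices in an open set $\mathcal U$ form a non-empty set of codimension at most $c_0$. Then there are polynomials $F(A,t)$ and $G(A,t)$, computed by one straight-line program with at most $q$ calls, and an irreducible component $Z$ of*

$$X=\{A: F(A,\cdot)=0\}$$

*with the following properties:*

1. *every $A\in X$ with $G(A,\cdot)\ne0$ is accepted;*
2. *$Z$ has codimension at most $h+c_0$;*
3. *the open subset $Z^\circ=\{A\in Z\cap\mathcal U: G(A,\cdot)\ne0\}$ of $Z$ is non-empty.*

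*Proof.* There are finitely many paths. So for some accepting path, the pairs $(A,\pi)\in\mathcal U\times\mathbb C^h$ satisfying (1) form a non-empty set of dimension at least $N-c_0$. One of its non-empty fibers over $\mathbb C^h$ has dimension at least $N-c_0-h$. Fix this path and this $\pi$.

With $\delta$ as above, substitute $s_i=t^{(\delta+1)^{i-1}}$ and put

$$F=\sum_{i=1}^m t^{(i-1)(\delta+1)^\ell}f_i,\qquad G=g.$$

No two coefficients are merged, so (1) is equivalent to $F(A,\cdot)=0$ and $G(A,\cdot)\ne0$. Deleting the tests from the path gives the straight-line program. The chosen fiber is an open subset of $X$. Take for $Z$ a component of largest dimension among those that meet it. ∎

## 3 Lines and planes of accepted matrices

### 3.1 Lowering the degree

We expand the computation at $t=t_0+u$. Suppose that a perturbation of the matrix changes no answer of the blackbox modulo $u^k$. Then a product of many perturbed terms appears only at a high power of $u$.

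**Lemma 3.** *Consider a straight-line program with at most $q$ calls, a commutative $\mathbb C$-algebra $R$, a matrix $A_*\in R^{n\times n}$, a point $t_0\in\mathbb C$ and an integer $k\ge1$. Let $v_i\in R[u]^n$ be the vector submitted in the $i$-th call of the run on $(A_*,t_0+u)$.*

*Let $E=x_1E_1+\dots+x_\nu E_\nu$, with matrices $E_1,\dots,E_\nu$ over $R$. Assume that $Ev_i\equiv0\pmod{u^k}$ for every $i$, with $E^T$ in place of $E$ for a transposed call. Then every value $\sum_jp_j(x)u^j$ in the run on $(A_*+E,t_0+u)$ satisfies*

$$\deg p_j\le q\lfloor j/k\rfloor\quad\text{for all }j.$$

*Proof.* Let $\mathcal A_i$ be the set of polynomials $\sum_jp_j(x)u^j$ with $\deg p_j\le i\lfloor j/k\rfloor$. It is a ring, because $\lfloor j/k\rfloor+\lfloor j'/k\rfloor\le\lfloor(j+j')/k\rfloor$. All values before the first call lie in $\mathcal A_0=R[u]$.

Suppose that all values before the $i$-th call lie in $\mathcal A_{i-1}$, and let $v$ be the vector submitted. Modulo $u^k$ it does not depend on $x$. Setting $x=0$ gives $v\equiv v_i\pmod{u^k}$, and hence $Ev\equiv0\pmod{u^k}$. For $j\ge k$, the coefficient of $u^j$ in $Ev$ has degree at most

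$$1+(i-1)\lfloor j/k\rfloor\le i\lfloor j/k\rfloor.$$

So the entries of $(A_*+E)v$ lie in $\mathcal A_i$, as do all values up to the next call. Transposed calls are handled in the same way. ∎

### 3.2 Using only the first Taylor coefficients

If $Z$ has codimension $c$, one might hope that the first $c$ Taylor coefficients of $F$ define $Z$ locally. This is false. Take $F=z(t)^\mu$, where the coefficients of $z$ are $c$ independent linear forms in $A$, and $\mu\ge c\ge2$. The first $c$ Taylor coefficients all vanish as soon as $z(t_0)=0$. The later ones are needed, and Lemma 3 gives no useful bound on their degree when $\mu$ is large.

We therefore move the base point infinitesimally off $Z$. The direction comes from a standard construction, the normalized blow-up.

Let $\mathbb L$ be the algebraically closed field of Puiseux series in $\eta$ over $\mathbb C$. Let $\mathcal O\subset\mathbb L$ be the ring of series without negative exponents. A bar denotes the constant term.

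**Lemma 4.** *Let $F\in\mathbb C[a_1,\dots,a_N,t]$. Let $Z$ be an irreducible component of codimension $c$ of $X=\{a:F(a,\cdot)=0\}$, and let $Z^\circ\subseteq Z$ be non-empty and open. There are a point $a_*\in\mathbb C[[\eta]]^N$ and an integer $\mu\ge1$ with*

$$a_0:=\bar a_*\in Z^\circ,\qquad F(a_*,t)\equiv0\pmod{\eta^\mu},$$

*such that the following holds for all but finitely many $t_0\in\mathbb C$. If $e\in\mathcal O^N$ satisfies*

$$F(a_*+xe,\,t_0+u)\equiv0\pmod{(\eta^\mu,u^c)}\quad\text{in }\mathcal O[x,u], \tag{2}$$

*then $a_0+x\bar e\in Z$ for every $x\in\mathbb C$.*

*Proof.* The case $c=0$ is trivial, so let $c\ge1$.

*Step 1: coordinates on the blow-up.* Choose an open set $\mathcal D\subseteq\mathbb C^N$ such that $X\cap\mathcal D$ is non-empty, smooth and contained in $Z^\circ$. Let $\mathbb P$ be the projective space of polynomials in $t$ of degree at most $\deg_tF$. Consider the closure in $\mathcal D\times\mathbb P$ of the graph of $a\mapsto[F(a,\cdot)]$. It is the blow-up of the ideal generated by the coefficients of $F$ [8, II.7]. Let $W$ be its normalization, with projection $\beta:W\to\mathcal D$.

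The map $\beta$ is proper and surjective, and the pulled-back ideal is locally principal. Hence $\beta^{-1}(Z)$ has pure dimension $N-1$, and one of its components $\Sigma$ dominates $Z$. At a general point $y\in\Sigma$:

- $W$ and $\Sigma$ are smooth, and $\beta^{-1}(Z)=\Sigma$ near $y$;
- the map $\Sigma\to Z$ is a submersion;
- the map $\Sigma\to\mathcal D\times\mathbb P$ is an immersion.

The first property uses that a normal variety is smooth in codimension one. The other two follow from generic smoothness in characteristic zero [8, III.10], the last because normalization is a finite map.

Put $a_0=\beta(y)$ and translate so that $a_0=0$. Split the coordinates as $a=(w,z)\in\mathbb C^{N-c}\times\mathbb C^c$, where $w$ gives local coordinates on $Z$. By the submersion property, $w\circ\beta$ extends to analytic coordinates $(w,\xi',\sigma)$ on $W$, centered at $y$, with $\xi'=(\xi_1,\dots,\xi_{c-1})$ and $\Sigma=\{\sigma=0\}$. In these coordinates

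$$\beta=\bigl(w,\zeta(w,\xi',\sigma)\bigr),\qquad F(\beta,t)=\sigma^\mu\,\Phi(w,\xi',\sigma;t),$$

where $\mu\ge1$ and $\Phi(0,0,0;\cdot)\ne0$. Put $a_*=\beta(0,0,\eta)$. Then $F(a_*,t)\equiv0\pmod{\eta^\mu}$.

*Step 2: the choice of $t_0$.* The tangent vectors $\partial/\partial\xi_i$ at $y$ are tangent to $\Sigma$. Their images under $\beta$ are tangent to $Z$ and have zero $w$-part, so they vanish. By the immersion property, their images under the map $[\Phi]$ to $\mathbb P$ are linearly independent. This means that at the origin the $c$ polynomials

$$\Phi,\quad\partial\Phi/\partial\xi_1,\quad\dots,\quad\partial\Phi/\partial\xi_{c-1}\ \in\mathbb C[t]$$

are linearly independent. Their Wronskian is therefore a non-zero polynomial. Let $t_0$ be any point that is not a root of it. The $c$ polynomials then remain independent modulo $(t-t_0)^c$.

*Step 3: solving the truncated equations.* Write $\mathcal F(a)=F(a,t_0+u)\bmod u^c$, a vector of $c$ polynomials in $a$. Introduce a variable $\xi_c$, put $\xi=(\xi',\xi_c)$, and substitute $\sigma=\eta(1+\xi_c)$. This gives

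$$\mathcal F\bigl(w,\zeta(w,\xi',\eta(1+\xi_c))\bigr)=\eta^\mu\,\Psi(w,\xi,\eta), \tag{3}$$

where

$$\Psi=(1+\xi_c)^\mu\,\Phi\bigl(w,\xi',\eta(1+\xi_c);t_0+u\bigr)\bmod u^c.$$

At the origin, the columns of $\partial\Psi/\partial\xi$ are the truncations of the $\partial\Phi/\partial\xi_i$ and of $\mu\Phi$. By Step 2 this matrix is invertible.

Let $\theta$ be a vector of $c$ new variables. The implicit function theorem gives power series $\xi(w,\theta,\eta)$ with

$$\Psi\bigl(w,\xi(w,\theta,\eta),\eta\bigr)=\Psi(0,0,\eta)+\theta,\qquad \xi(0,0,\eta)=0.$$

Let $\psi(w,\theta,\eta)$ be the result of substituting them into $\zeta(w,\xi',\eta(1+\xi_c))$. Then $a_*=(0,\psi(0,0,\eta))$ and

$$\mathcal F\bigl(w,\psi(w,\theta,\eta)\bigr)=\mathcal F(a_*)+\eta^\mu\theta. \tag{4}$$

Since $\eta=0$ forces $\sigma=0$, the point $(w,\psi(w,\theta,0))$ satisfies the equations of $Z$. Moreover, differentiating (3) in $\xi$ at $w=0$, $\xi=0$ shows that the matrix $(\partial\mathcal F/\partial z)(a_*)$ is invertible over $\mathbb L$.

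*Step 4: the line.* Let $e=(e',e'')$ satisfy (2). Then

$$\mathcal F(a_*+xe)=\mathcal F(a_*)+\eta^\mu\theta(x)\quad\text{for some }\theta(x)\in x\,\mathcal O[x]^c.$$

Consider the equation $\mathcal F(xe',z)=\mathcal F(a_*)+\eta^\mu\theta(x)$ for $z\in\mathbb L[[x]]^c$. One solution is $\psi(0,0,\eta)+xe''$. By (4), another is $\psi(xe',\theta(x),\eta)$. They agree at $x=0$, where the Jacobian is invertible, so they are equal.

Both solutions have coefficients in $\mathcal O$. Taking constant terms in $\eta$ gives

$$x\bar e''=\psi(x\bar e',\bar\theta(x),0).$$

Hence every polynomial that vanishes on $Z$ vanishes identically on the line $x\bar e$. ∎

### 3.3 Counting equations

We use two standard facts over an algebraically closed field. Homogeneous equations of positive degree have a common non-zero solution if they are fewer than the unknowns. A closed cone of codimension at least $m$ meets some $m$-dimensional linear subspace only in $0$.

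**Theorem 1.** *Consider a verifier with parameters $(h,q)$, and let $\mathcal U$ and $c_0$ be as in Lemma 2. Let $H\ge h+c_0$ and $k,\nu\ge1$ be integers, and put $d=q\lfloor H/k\rfloor$. There is an accepted matrix $A_0\in\mathcal U$ with the following property. Every linear space $\mathcal L$ of $\nu$-tuples of matrices with*

$$\dim\mathcal L>\nu\,nqk+H\left(\binom{d+\nu}{\nu}-1\right) \tag{5}$$

*contains a non-zero tuple $(E_1,\dots,E_\nu)$ such that $A_0+\sum_ix_iE_i$ is accepted for all $x\in\mathbb C^\nu$.*

*Proof.* Take $F,G,Z,Z^\circ$ from Lemma 2, and let $c\le H$ be the codimension of $Z$. Lemma 4 gives $A_*$ and $A_0=\bar A_*\in Z^\circ$. Choose a value $t_0$ allowed by that lemma, with $G(A_0,t_0)\ne0$.

We impose two groups of equations on $(E_1,\dots,E_\nu)\in\mathcal L\otimes\mathbb L$. The first is the hypothesis of Lemma 3, which consists of at most $\nu nqk$ linear equations. The second asks that the coefficient of $x^\alpha u^j$ in

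$$F\Bigl(A_*+\sum_ix_iE_i,\ t_0+u\Bigr) \tag{6}$$

vanish for $1\le|\alpha|\le d$ and $j<c$. This coefficient is homogeneous of degree $|\alpha|$ in the tuple.

By (5) there is a non-zero solution. Scale it so that its coordinates in a basis of $\mathcal L$ lie in $\mathcal O$ and one of them is a unit. Then $(\bar E_1,\dots,\bar E_\nu)$ is a non-zero element of $\mathcal L$.

By Lemma 3, the coefficients with $|\alpha|>d$ and $j<c$ vanish too. So (6) does not depend on $x$ modulo $u^c$. For any fixed $x\in\mathbb C^\nu$, the direction $e=\sum_ix_iE_i$ therefore satisfies (2), and $A_0+\bar e\in Z$.

Lemma 3 with $j=0$ also gives $G(A_*+e,t_0)=G(A_*,t_0)$. Hence $G(A_0+\bar e,t_0)=G(A_0,t_0)\ne0$, and $A_0+\bar e$ is accepted by Lemma 2. ∎

## 4 Lower bounds for blackbox certificates

All verifiers in this section are those of Section 2.1. Let $\mathcal N$ be the closed cone of pairs $(B_1,B_2)$ of complex $n\times n$ matrices all of whose linear combinations are nilpotent. Charbonnel and Moreau [1, Theorem 1, applied to $\mathfrak{gl}_n$] proved that

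$$\dim\mathcal N=\tfrac32\,n(n-1). \tag{7}$$

### 4.1 Non-singularity and the determinant

**Theorem 2.** *If a verifier with parameters $(h,q)$ certifies that $A$ is non-singular, or certifies that $\det A=1$, then*

$$h+1\ge\Bigl(\frac n{8q}\Bigr)^{4/3}.$$

*For the second statement it suffices that, in some open set $\mathcal U$ meeting $SL_n$, the accepted matrices are exactly those of determinant $1$.*

*Proof.* Put $H=h+1$. The claim is trivial for $q>n/8$, so assume $q\le n/8$. Apply Theorem 1 with $\nu=2$ and

$$k=\lfloor n/(8q)\rfloor\ge n/(16q).$$

For non-singularity, take for $\mathcal U$ the whole space. In both cases $A_0$ is invertible.

Suppose that all the matrices $A_0+x_1E_1+x_2E_2$ are accepted. Their determinant is then constant. In the first case it is a polynomial without zeros, and in the second it equals $1$ on a non-empty open set. Hence

$$\det\bigl(I+x_1A_0^{-1}E_1+x_2A_0^{-1}E_2\bigr)=1,$$

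which means that $(E_1,E_2)\in A_0\mathcal N$.

By (7), some linear space of dimension $n(n+3)/2$ meets $A_0\mathcal N$ only in $0$. It cannot satisfy (5), so

$$\frac{n(n+3)}2\le2nqk+\frac{Hd(d+3)}2\le\frac{n^2}4+2Hd^2.$$

Thus $Hd^2\ge n^2/8$. Since $d\le16q^2H/n$, we get $H^3q^4\ge n^4/2048\ge(n/8)^4$. ∎

### 4.2 The minimal and characteristic polynomials

Each of these polynomials determines whether $A$ is nilpotent, and so does the Frobenius form. Here lines suffice in place of planes, which gives a larger exponent.

**Theorem 3.** *If a verifier with parameters $(h,q)$ certifies that $A$ is nilpotent, then*

$$h+n\ge\frac{n^{3/2}}{6q}.$$

*Proof.* Put $H=h+n$. The claim is trivial for $q>n/4$, so assume $q\le n/4$.

The nilpotent matrices form an irreducible variety of dimension $n^2-n$. By (7), for every $A_0$ in a non-empty open part of it, the cone

$$\mathcal C(A_0)=\{E:(A_0,E)\in\mathcal N\}$$

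has dimension at most $n(n-1)/2$. Let $\mathcal U$ be an open set that cuts out this part. Apply Theorem 1 with $c_0=n$, $\nu=1$ and $k=\lfloor n/(4q)\rfloor\ge n/(8q)$.

If $A_0+xE$ is nilpotent for all $x$, then $E\in\mathcal C(A_0)$. Some linear space of dimension $n(n+1)/2$ meets this cone only in $0$. Therefore

$$\frac{n(n+1)}2\le nqk+Hd\le\frac{n^2}4+\frac{8q^2H^2}n.$$

This gives $H^2q^2\ge n^3/32$. ∎

### 4.3 An upper bound for the rank

Theorem 1 is not enough here. The matrices of rank at most $n-r$ contain linear spaces of codimension $rn$, obtained by fixing the kernel, and in our range $rn$ is smaller than the term $nqk$ in (5). We have to show that Victor's vectors miss most of the kernel. The next lemma says that few lines remain in that case.

**Lemma 5.** *Let $A_0$ have rank $n-r$, with $1\le r\le n/4$. Let $V,U\subseteq\mathbb C^n$ be subspaces with*

$$\dim V+\dim U\le n/4,\qquad\dim(V\cap\ker A_0)+\dim(U\cap\ker A_0^T)\le r/2.$$

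*Then $\{E:EV=0,\ E^TU=0\}$ has a subspace $\mathcal L$ of dimension at least $rn/16$ with the following property: for every non-zero $E\in\mathcal L$, some matrix $A_0+xE$ has rank greater than $n-r$.*

*Proof.* Change bases on both sides so that $A_0=\operatorname{diag}(I_{n-r},0)$. Put $n'=\lceil n/2\rceil$ and $\rho=\lceil r/2\rceil$. Choose general matrices

$$Q=\begin{bmatrix}Q_1&Q_2\end{bmatrix}\in\mathbb C^{n'\times n},\qquad P=\begin{bmatrix}P_1\\P_2\end{bmatrix}\in\mathbb C^{n\times n'}$$

subject to $QV=0$ and $P^TU=0$. Here $Q_2$ has $r$ columns and $P_2$ has $r$ rows.

The bilinear form with matrix $A_0$ has rank at least $n-r-n/4\ge n/2$ on $V^\perp\times U^\perp$. So $D=Q_1P_1$ is invertible. By the hypothesis on the kernels, $Q_2$ and $P_2$ have rank at least $\rho$.

The map $M\mapsto E=PD^{-1}MQ$ is injective on $\mathbb C^{n'\times n'}$. The Schur complement of the leading block of $A_0+xE$ is

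$$xP_2D^{-1}M(I+xM)^{-1}Q_2.$$

So if the line has rank at most $n-r$ throughout, then

$$P_2D^{-1}M^iQ_2=0\quad\text{for all }i\ge1. \tag{8}$$

Fix $\rho$ independent columns of $Q_2$ and $\rho$ independent rows of $P_2D^{-1}$. Let $j$ and $j'$ be the dimensions of the Krylov spaces that they generate under $M$. Equation (8) gives $j+j'\le n'+\rho$, so one of the two is at most $(n'+\rho)/2$.

The matrices with a $j$-dimensional invariant subspace containing a given $\rho$-dimensional subspace have codimension at least

$$j(n'-j)-(j-\rho)(n'-j)=\rho(n'-j).$$

Applying this to $M$ or to $M^T$, we see that the closed cone (8) has codimension at least $\rho(n'-\rho)/2\ge rn/16$. Choose a linear space of at least that dimension which meets the cone only in $0$, and let $\mathcal L$ be its image. ∎

**Theorem 4.** *Let $8q^2\le n$ and $1\le r\le n^{2/3}/(11q)$. If a verifier with parameters $(h,q)$ certifies that $\operatorname{rank}A\le n-r$, then $h>r^2$.*

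*Proof.* Assume that $h\le r^2$. Apply Lemma 2 with $\mathcal U=\{A:\operatorname{rank}A\ge n-r\}$ and $c_0=r^2$. The component $Z$ has codimension $c\le2r^2$. By soundness, the rank is exactly $n-r$ on $Z^\circ$, and so at most $n-r$ on $Z$.

*Step 1: dependencies among the submitted vectors.* Let $v_i(A,t)$ be the vector submitted in the $i$-th call, and put $v_{i,j}=\partial_t^jv_i/j!$. Its *side* is right or left according as the call uses $A$ or $A^T$. Order these vectors by $j$ first and then by $i$.

Call $v_{i,j}$ *new* if, over the function field $\mathbb C(Z)(t)$, it is not a linear combination of earlier vectors of its side. Differentiating a dependency for $v_{i,j}$ gives one for $v_{i,j+1}$. Hence there is an integer $k_i$ such that $v_{i,j}$ is new exactly when $j<k_i$.

Put $\gamma=\lfloor n/(8q^2)\rfloor\ge n/(16q^2)$. One of the $q+1$ intervals $[l\gamma,(l+1)\gamma)$, for $0\le l\le q$, contains no $k_i$. Let $k$ be its right endpoint. Then $qk\le n/4$, and $k_i<k$ implies $k_i<k-\gamma$.

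For each $i$ with $k_i<k$, Cramer's rule gives a vector of polynomials

$$b_i=\Delta_i\,v_{i,k_i}-(\text{a combination of earlier new vectors of the same side}).$$

The coefficients are, up to sign, minors of the vectors involved. On $Z\times\mathbb C$ the vector $b_i$ vanishes identically and $\Delta_i$ does not. The entries of $b_i$ are polynomials in the entries of vectors $v_{i',j}$ with $j<k-\gamma$.

Call the new vectors with $j<k$ *selected*. There are at most $n/4$ of them. Differentiating the $b_i$ and using induction on the order gives the following fact, for a matrix $A$ over any commutative $\mathbb C$-algebra.

> (∗) If every $b_i(A,\cdot)$ is zero and every $\Delta_i(A,t_0)$ is a unit, then each unselected $v_{i,j}(A,t_0)$ with $j<k$ is a combination of earlier selected vectors of its side.

*Step 2: the selected vectors miss most of the kernels.* The following count is an analogue of the counting arguments for inversion with advice [12].

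Consider the non-empty open subset of $Z^\circ\times\mathbb C$ on which all $\Delta_i$ are non-zero and the selected vectors of each side are independent. Let $V$ and $U$ be the spans of the right and left selected vectors. The number

$$\dim(V\cap\ker A)+\dim(U\cap\ker A^T)$$

takes its minimum $\kappa$ on a non-empty open subset $\mathcal W$.

Fix a value of $t$ that occurs in $\mathcal W$. The matrices $A$ with $(A,t)\in\mathcal W$ form a set of dimension $N-c$. Reveal their products with the selected vectors one at a time. Each $v_{i,j}$ is a polynomial in the products with earlier vectors. So by (∗), the products already revealed determine the next selected vector.

After $\alpha$ right products and $\alpha'$ left products, $A$ is confined to an affine space of dimension $(n-\alpha)(n-\alpha')$. A further right product lowers this dimension by $n-\alpha'$, and ranges over a set of dimension at most $n-\alpha'$. If it lies in the span of the earlier right products, it ranges over a set of dimension at most $\alpha$. This is a loss of at least $n-\alpha-\alpha'\ge3n/4$ dimensions. The same holds on the left.

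For each $A$, exactly $\kappa$ products depend on earlier products of their side. Split the matrices according to which products these are, and add up the fiber dimensions. We obtain $c\ge3\kappa n/4$. Since $c\le2r^2$ and $r\le n/11$, it follows that $\kappa\le r/2$.

*Step 3: a forbidden line.* Add to $F$ the entries of all the $b_i$, multiplied by powers of $t$ so far apart that no coefficients merge. Call the result $F^+$. Then $Z$ is also a component of $\{A:F^+(A,\cdot)=0\}$.

Apply Lemma 4 to $F^+$, to $Z$ and to the projection of $\mathcal W$ to $Z$. It gives $A_*$, $A_0$ and $\mu$. Choose an allowed $t_0$ with $(A_0,t_0)\in\mathcal W$. Let $\mathcal L$ be the space given by Lemma 5 at this point.

On each side, the selected vectors at $(A_*,t_0)$ extend to a basis of $\mathcal O^n$, because their constant terms are independent. So a basis of $\mathcal L$ lifts to matrices over $\mathcal O$ that annihilate these vectors on the appropriate side.

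Let $E$ be an $\mathcal O$-linear combination of the lifts, and work over $R=\mathcal O/\eta^\mu\mathcal O$. There $b_i(A_*,\cdot)=0$, so by (∗) the perturbation $xE$ satisfies the hypothesis of Lemma 3. For $0\le j'\le k-\gamma$ we have

$$\lfloor(j+j')/k\rfloor\le\lfloor j/\gamma\rfloor.$$

Hence, at $(A_*+xE,t_0+u)$, the coefficient of $u^j$ has degree at most $q\lfloor j/\gamma\rfloor$ in $x$, both in $F$ and in every vector used to form the $b_i$. Sums and products preserve this bound, so it holds for $F^+$. Modulo $(\eta^\mu,u^c)$, the polynomial

$$F^+(A_*+xE,\,t_0+u) \tag{9}$$

thus has degree at most $d=q\lfloor c/\gamma\rfloor$ in $x$.

Now require that the coefficients of $x^eu^j$ in (9) vanish for $1\le e\le d$ and $j<c$. These are homogeneous equations in the coefficients of the combination $E$, and their number is

$$cd\le\frac{64r^4q^3}{n}<\frac{rn}{16}\le\dim\mathcal L.$$

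Take a non-zero solution over $\mathbb L$ and scale it as in Theorem 1. Then $E$ satisfies (2) for $F^+$, and $\bar E$ is a non-zero element of $\mathcal L$. By Lemma 4, the line $A_0+x\bar E$ lies in $Z$, where the rank is at most $n-r$. This contradicts Lemma 5. ∎

**Corollary 1.** *Let $q\le\sqrt n/4$. If a verifier with parameters $(h,q)$ certifies that $\operatorname{rank}A\le n/2$, then $h\ge\lfloor n^{2/3}/(18q)\rfloor^2$.*

*Proof.* Let $r=\lfloor n^{2/3}/(18q)\rfloor$, which we may assume to be positive. Put $m=\lfloor n/2\rfloor+r$, so that $n/2\le m\le n$. Padding with zeros gives a verifier with the same parameters for the statement that an $m\times m$ matrix has rank at most $m-r$. We have $8q^2\le m$ and $r\le m^{2/3}/(11q)$, so Theorem 4 applies. ∎

### 4.4 The number of messages

Non-singularity and an upper bound for the rank are each certified in [3] by one challenge and one response. The determinant protocols of [5] begin with an additional message, in which Peggy commits to auxiliary polynomials. We show that some such message is needed.

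In a *challenge–response protocol*, the statement is fixed in advance. Victor publishes a uniform $b\in S^m$, and Peggy answers with $\pi\in\mathbb C^h$. Victor then runs a computation tree with at most $q$ calls on $b$, $\pi$ and fresh random elements. Completeness and soundness are as in Section 2.1, with the probability also taken over $b$, on which $\pi$ may depend.

**Theorem 5.** *Every challenge–response protocol for the statement $\det A=1$ satisfies $h+1\ge(n/(8q))^{4/3}$, whatever the length of the challenge.*

*Proof.* Let $\mathcal G$ be the set of pairs $(A,b)$ such that $A$ is accepted, in the sense of Section 2.2, when $b$ is treated as a constant. By Chevalley's theorem, $\mathcal G$ is constructible.

Fix $A$ and let $|S|$ grow. By the Schwartz–Zippel lemma, Peggy's best probability of success tends to $1$ if $\{b:(A,b)\in\mathcal G\}$ is dense, and to $0$ otherwise. So this set is dense exactly when $\det A=1$. It follows that $\mathcal G$ is not dense in $\mathbb C^N\times\mathbb C^m$, and that it contains a non-empty open subset of $SL_n\times\mathbb C^m$.

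Now fix a general $b$. The accepted matrices are not dense in $\mathbb C^N$, and they include a non-empty open subset of $SL_n$. Since $SL_n$ is an irreducible hypersurface, it is a component of their closure. Hence, in some open set meeting $SL_n$, the accepted matrices are exactly those of determinant $1$. Theorem 2 applies. ∎

Thus, for essentially optimal public-coin protocols in this model, non-singularity and an upper bound for the rank need exactly two messages, and the determinant needs exactly three.

## References

[1] J.-Y. Charbonnel and A. Moreau. Nilpotent bicone and characteristic submodule of a reductive Lie algebra. *Transformation Groups* 14 (2009), 319–360. Theorem numbering as in arXiv:0705.2685.

[2] J.-G. Dumas. Proof-of-work certificates that can be efficiently computed in the cloud. arXiv:1806.11293, 2018.

[3] J.-G. Dumas and E. Kaltofen. Essentially optimal interactive certificates in linear algebra. *Proc. ISSAC 2014*, 146–153. arXiv:1401.4567.

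[4] J.-G. Dumas, E. Kaltofen and E. Thomé. Interactive certificate for the verification of Wiedemann's Krylov sequence: application to the certification of the determinant, the minimal and the characteristic polynomials of sparse matrices. arXiv:1507.01083, 2015.

[5] J.-G. Dumas, E. Kaltofen, E. Thomé and G. Villard. Linear time interactive certificates for the minimal polynomial and the determinant of a sparse matrix. *Proc. ISSAC 2016*, 199–206. arXiv:1602.00810.

[6] A. Fiat and A. Shamir. How to prove yourself: practical solutions to identification and signature problems. *Proc. CRYPTO '86*, LNCS 263, 186–194.

[7] R. Freivalds. Fast probabilistic algorithms. *Proc. MFCS 1979*, LNCS 74, 57–69.

[8] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

[9] E. Kaltofen, M. Nehring and B. D. Saunders. Quadratic-time certificates in linear algebra. *Proc. ISSAC 2011*, 171–176.

[10] H. Klauck. Rectangle size bounds and threshold covers in communication complexity. *Proc. CCC 2003*, 118–134.

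[11] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27 (1980), 701–717.

[12] A. C.-C. Yao. Coherent functions and program checkers. *Proc. STOC 1990*, 84–94.
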